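\documentclass[11pt, a4paper]{article}

\usepackage[a4paper, top=2.5cm, bottom=2.5cm, left=2cm, right=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spann}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}

\title{\textbf{Calmness Modulus of Smooth Constraint Systems: Optimal Formulas from Nominal Derivatives of Every Order}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

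\maketitle

\begin{abstract}
\noindent We determine what the derivatives at a nominal point say about the calmness modulus of $\F(b):=\{x\in\R^n\colon f_t(x)\le b_t,\ t\in T\}$, with $T$ finite. A second-order formula was recently stated for all $\mathcal C^2$ convex systems. We show that it fails for two quadratic constraints in the plane, and we give the best possible replacement.

\noindent First, for every $k\ge2$ we find the minimum and the maximum of the modulus over all $\mathcal C^k$ systems with prescribed derivatives up to order $k$. For a convex system with a Slater point, both are attained by convex systems. Second, for $k=2$ the two values have closed forms, and gradients and Hessians determine the modulus of a convex system if and only if these values agree. The lower one is exact for arbitrary gradients and almost all Hessians, with no constraint qualification. Third, for analytic data the lower value is always exact from some order on. For polynomials of degree $\delta$, order $\binom{n-1}{\lfloor (n-1)/2\rfloor}\delta^n$ suffices, and convex systems may need order $\delta^n$.
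\end{abstract}

\noindent \textbf{Keywords:} Calmness modulus, Error bounds, Convex inequality systems, Jets.
\medskip

\noindent \textbf{Mathematics Subject Classification (2020):} 49K40, 90C31, 90C25, 14P10.

\section{Introduction}

Since Hoffman's work on linear inequalities \cite{Hoffman52}, a basic task of quantitative stability analysis has been to bound the distance to a feasible set by a multiple of the constraint violation. Near a given feasible point the best multiple is the calmness modulus. Moduli of this kind also determine sharp Hoffman constants \cite{Camacho22}. Their definition involves all nearby points, so one looks for expressions that use only derivatives at the nominal point. The closest earlier works are the following.
\begin{itemize}
\item M. J. C\'anovas, M. A. L\'opez, J. Parra and F. J. Toledo \cite{Canovas14} obtained an exact formula for linear systems.
\item M. J. C\'anovas, R. Henrion, M. A. L\'opez and J. Parra \cite{Canovas16} gave first-order lower and upper estimates for smooth systems. A. Eberhard, V. Roshchina and T. Sang \cite{Eberhard19} removed an affine independence requirement from the lower one.
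\item M. H. Li, K. W. Meng and X. Q. Yang \cite{Li18} expressed the modulus, without convexity, through the maximizing indices at nearby infeasible points.
\item H. Gfrerer \cite{Gfrerer11} gave first- and second-order conditions for calmness, that is, for finiteness of the modulus, and showed that his first-order condition is in a sense the weakest possible.
\item J. Camacho \cite[Theorem 3.5]{Camacho26} stated an exact second-order formula for all $\mathcal C^2$ convex systems.
\end{itemize}

The last formula is our starting point. It is a valid lower estimate, but it is not exact. Its proof inspects straight rays, whereas the modulus may be attained only along curves. In Example \ref{ex: counter} it gives $1$ for two convex quadratic systems whose moduli are $2$ and $+\infty$. Moreover, no formula in the nominal derivatives can cover all smooth convex systems (Example \ref{ex: flat}). The problem is therefore to find the exact information that the derivatives carry, and the systems for which it gives the modulus.

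We introduce two numbers $\kappa_k^-\le\kappa_k^+$ that depend only on the nominal derivatives of order at most $k$. Theorem \ref{thm: range} shows that they are the least and the greatest modulus compatible with these derivatives, so no estimate based on the same data can be better. Theorem \ref{thm: second} gives closed forms for $k=2$ and characterizes the convex systems whose modulus is determined by second-order data. Theorem \ref{thm: generic} shows that the modulus equals $\kappa_2^-$ under a nondegeneracy condition, which holds for all linear systems and for almost all Hessians. Theorem \ref{thm: analytic} gives an exact formula for every analytic system, however degenerate, with an explicit order in the polynomial case. The formulas do not require convexity, an extension proposed in \cite{Camacho26}.

Section \ref{sec: prelim} fixes the notation and recalls the known estimates. Section \ref{sec: main} contains the four theorems, followed by examples. Section \ref{sec: conclusion} lists what remains open.

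\section{Preliminaries}\label{sec: prelim}

The space $\R^n$ carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and associated distances $\dist$ and $\dist_*$. We write $|\cdot|$ for the Euclidean norm and $r_+:=\max\{r,0\}$. By convention $1/0=+\infty$, and maxima and upper limits over the empty set are $0$.

Let $T$ be a finite nonempty set and let $f_t\colon\R^n\to\R$, $t\in T$, be of class $\mathcal C^1$. We call $(f_t)$ a \emph{system}, and a \emph{convex system} if every $f_t$ is convex. Put
\[
\F(b):=\{x\in\R^n\colon f_t(x)\le b_t\ \text{ for all }t\in T\},\qquad b\in\R^T .
\]
For $\bar x\in\F(\bar b)$, the \emph{calmness modulus} $\clm\F(\bar b,\bar x)$ is the infimum of the $K\ge0$ such that $\dist(x,\F(\bar b))\le K\|b-\bar b\|_\infty$ for all $(b,x)$ near $(\bar b,\bar x)$ with $x\in\F(b)$. It is $+\infty$ if there is no such $K$. Translations and inactive constraints do not affect it, so we assume throughout that
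\[
\bar x=0,\qquad \bar b=0,\qquad f_t(0)=0\quad(t\in T),
\]
and we write $\clm\F$ for the modulus. With $f:=\max_{t\in T}f_t$, the definition reads
\[
\clm\F=\limsup_{x\to0,\ f(x)>0}\frac{\dist(x,\F(0))}{f(x)} .
\]
For $x\in\R^n$ and $\emptyset\ne D\subseteq T$ we set
\[
a_t:=\nabla f_t(0),\qquad I(x):=\{t\colon f_t(x)=f(x)\},\qquad
\kappa(D):=\left[\dist_*\left(0,\conv\{a_t,\ t\in D\}\right)\right]^{-1}.
\]
Note that $\kappa(E)\le\kappa(D)$ when $E\subseteq D$. The \emph{critical cone} is $C:=\{d\colon a_t^\top d\le0,\ t\in T\}$, and $J(d):=\{t\colon a_t^\top d=0\}$ for $d\in C$. For $\mathcal C^2$ systems, $Q_t:=\nabla^2f_t(0)$. The \emph{$k$-jet} of a $\mathcal C^k$ system is the family $(p_t)$ of its Taylor polynomials of order $k$ at $0$.

\begin{remark}\label{rem: slater}
A convex system satisfies the Slater condition, $\inf f<0$, exactly when $0\notin\conv\{a_t,\ t\in T\}$. By separation, this means that some $v\in\R^n$ has $a_t^\top v>1$ for all $t$.
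\end{remark}

Let $\mathcal D$ be the family of nonempty $D\subseteq T$ for which some $d\in\R^n$ satisfies
\[
a_t^\top d=1\quad(t\in D),\qquad a_t^\top d<1\quad(t\in T\setminus D).
\]
Define $\mathcal D^0$ in the same way, with $0$ in place of $1$ and $d\ne0$. We quote the first-order estimates for comparison only.

\begin{theorem}[\cite{Canovas14,Canovas16,Eberhard19}]\label{thm: known}
For a $\mathcal C^1$ convex system,
$\max_{D\in\mathcal D}\kappa(D)\le\clm\F\le\max_{D\in\mathcal D\cup\mathcal D^0}\kappa(D)$.
The first inequality is an equality for linear systems.
\end{theorem}

For $\mathcal C^2$ convex systems, \cite[Theorem 3.5]{Camacho26} asserts that $\clm\F$ equals
\begin{equation}\label{eq: camacho}
\max_{D\in\mathcal D\cup\mathcal D_2^0}\kappa(D).
\end{equation}
Here a member of $\mathcal D_2^0$ is the set of maximizers of $d^\top Q_td$ over $t\in J(d)$, for some $d\in C$ at which this maximum is positive. This is how the family is used in \cite[Section 3.1]{Camacho26}. Read literally, \cite[Definition 3.4]{Camacho26} also requires the set to be all of $J(d)$. Our comments on \eqref{eq: camacho} apply to both readings.

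\section{Main results}\label{sec: main}

We begin by relating the modulus to index sets. For the Euclidean norm, part (b) of the next lemma is contained in \cite[Proposition 3.1]{Li18}. We include a short proof for any norm.

\begin{lemma}\label{lem: index}
Let $(f_t)$ be a $\mathcal C^1$ system.
\begin{enumerate}[label=(\alph*)]
\item Let $x^j\to0$ with $f(x^j)>0$, let $\emptyset\neq D\subseteq T$ and let $\rho>0$. If $\liminf_j f_t(x^j)/f(x^j)\ge\rho$ for all $t\in D$, then $\clm\F\ge\rho\,\kappa(D)$.
\item $\clm\F=\limsup_{x\to0,\,f(x)>0}\kappa(I(x))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose $\clm\F<K<+\infty$. For large $j$ choose $z^j\in\F(0)$ with $\|x^j-z^j\|\le Kf(x^j)$. Since $f_t$ is $\mathcal C^1$,
\[
f_t(x^j)\le f_t(x^j)-f_t(z^j)=a_t^\top(x^j-z^j)+o(f(x^j)).
\]
Take a convex combination over $t\in D$ and divide by $f(x^j)$. This gives $\rho\le K\|u\|_*$ for every $u\in\conv\{a_t,\ t\in D\}$, so $K\ge\rho\,\kappa(D)$.

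(b) The inequality $\ge$ follows from (a), because $T$ is finite. For the converse, let $K>K_1$ be real numbers above the upper limit. If $y$ is near $0$ and $f(y)>0$, the minimax theorem gives $v$ with $\|v\|\le1$ and $a_t^\top v<-1/K_1$ for all $t\in I(y)$. By continuity of the gradients, $f'(y;v)<-1/K$ for all such $y$ in some neighborhood $U$ of $0$. Given $x$ near $0$ with $f(x)>0$, let $y$ minimize $f_+(\cdot)+\|\cdot-x\|/K$. Then $\|y-x\|\le Kf(x)$, so $y\in U$. If $f(y)>0$, a small step along $v$ would contradict minimality. Hence $y\in\F(0)$, and $\clm\F\le K$.
\end{proof}

In particular, whenever $\clm\F>0$ there are a set $E$ and a sequence $x^j\to0$ with
\begin{equation}\label{eq: extremal}
f(x^j)>0,\qquad I(x^j)=E\quad\text{for all }j,\qquad \kappa(E)=\clm\F .
\end{equation}
A $k$-jet can detect such a sequence if the violation $f(x^j)$ is at least a fixed multiple of $|x^j|^k$. This suggests the following two families.

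\begin{definition}\label{def: families}
Let $(f_t)$ be a $\mathcal C^k$ system with $k$-jet $(p_t)$. A nonempty $D\subseteq T$ belongs to $\A_k$ if there are $x^j\to0$ and positive numbers $s_j\to0$, with $|x^j|^k=O(s_j)$, such that the limits $c_t:=\lim_j p_t(x^j)/s_j\in[-\infty,+\infty)$ exist and
\[
c_t=1\quad(t\in D),\qquad c_t<1\quad(t\in T\setminus D).
\]
The family $\A_k^0$ is defined in the same way, with $0$ in place of $1$ and with $s_j=|x^j|^k>0$. We put
\[
\kappa_k^-:=\max_{D\in\A_k}\kappa(D),\qquad \kappa_k^+:=\max_{D\in\A_k\cup\A_k^0}\kappa(D).
\]
\end{definition}

These objects depend only on the $k$-jet. By the Tarski--Seidenberg theorem, membership in either family is decided by finitely many polynomial sign tests on its coefficients. Taking cluster points of $x^j/s_j$ shows that $\A_1=\mathcal D$ and $\A_1^0=\mathcal D^0$. Thus $\kappa_1^\pm$ are the bounds of Theorem \ref{thm: known}.

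\begin{remark}\label{rem: dichotomy}
Since $f_t-p_t=o(|x|^k)$, we may replace $p_t$ by $f_t$ in Definition \ref{def: families}. Hence $\A_k\subseteq\A_{k+1}$ for $\mathcal C^{k+1}$ systems. Now let $x^j\to0$ with $f(x^j)>0$ and $I(x^j)=E$. Passing to a subsequence along which the limits $c_t$ exist, we obtain the following alternative.
\begin{enumerate}[label=(\roman*)]
\item If $\limsup_j f(x^j)/|x^j|^k>0$, then $E$ is contained in a member of $\A_k$ (take $s_j=f(x^j)$).
\item If $f(x^j)=o(|x^j|^k)$, then $E$ is contained in a member of $\A_k^0$.
\end{enumerate}
\end{remark}

The next lemma lets us create or remove all violations of type (ii) without changing the jet.

\begin{lemma}\label{lem: flat}
Let $k\ge2$, and let $e\colon\R^n\to[0,+\infty)$ satisfy $e(0)=0$ and $e(y)=o(|y|^k)$. There is a convex $\mathcal C^k$ function $\phi$, positive off the origin and with zero $k$-jet, such that $\sup_{|y|\le2|x|}e(y)=o(\phi(x))$ as $x\to0$.
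\end{lemma}

\begin{proof}
Let $\eta(r):=\min\{1,\sup_{0<|y|\le r}e(y)/|y|^k\}$ and $\eta(0):=0$. This function is nondecreasing and tends to $0$ as $r\downarrow0$. Define
\[
\theta(r):=r+\int_4^5\sqrt{\eta(\sigma r)}\,d\sigma,\qquad
\omega(r):=\int_0^r\frac{(r-\sigma)^{k-1}}{(k-1)!}\,\theta(\sigma)\,d\sigma,\qquad \phi(x):=\omega(|x|).
\]
Then $\theta$ is continuous and increasing, with $\theta(0)=0$. So $\omega$ is $\mathcal C^k$, convex and increasing, and $0\le\omega^{(i)}(r)\le\theta(r)r^{k-i}$ for $i\le k$. Consequently $\phi$ is convex, and off the origin its partial derivatives of order $i\le k$ are $O(\theta(|x|)|x|^{k-i})$. Thus $\phi$ is $\mathcal C^k$ with zero $k$-jet. Finally,
\[
\omega(r)\ge\theta(r/2)(r/2)^k/k!\ge\sqrt{\eta(2r)}\,(r/2)^k/k!.
\]
For small $r$ this gives $\sup_{|y|\le2r}e(y)\le\eta(2r)(2r)^k\le4^kk!\sqrt{\eta(2r)}\,\omega(r)$.
\end{proof}

\begin{theorem}\label{thm: range}
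Let $k\ge2$ and let $(f_t)$ be a $\mathcal C^k$ system.
\begin{enumerate}[label=(\alph*)]
\item $\kappa_k^-\le\clm\F\le\kappa_k^+$.
\item Each of $\kappa_k^-$ and $\kappa_k^+$ is the calmness modulus of some $\mathcal C^k$ system with the same $k$-jet.
\item If $(f_t)$ is convex, the system attaining $\kappa_k^+$ can be chosen convex. If the Slater condition also holds, so can the system attaining $\kappa_k^-$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A sequence that witnesses $D\in\A_k$ has $f(x^j)/s_j\to1$. So Lemma \ref{lem: index}(a), with $\rho=1$, gives $\clm\F\ge\kappa(D)$. The upper bound follows from \eqref{eq: extremal} and Remark \ref{rem: dichotomy}.

For (b) and (c) we may assume $\kappa_k^-<\kappa_k^+$, since otherwise $(f_t)$ attains both values. Part (a) applies to every system with the given jet, so one inequality suffices in each case.

\smallskip
\noindent\emph{The upper value.} Take $D\in\A_k^0$ with $\kappa(D)=\kappa_k^+$, witnessed by $(x^j)$. Let $e:=\max_{t\in D}|f_t|$ at the points $x^j$ and $e:=0$ elsewhere. Take $\phi$ from Lemma \ref{lem: flat} and set $\tilde f_t:=f_t+\phi$. This system has the same $k$-jet, and it is convex if $(f_t)$ is. We have $\tilde f_t(x^j)/\phi(x^j)\to1$ for $t\in D$, while $\tilde f_t(x^j)<\phi(x^j)$ for $t\notin D$ and large $j$. By Lemma \ref{lem: index}(a), its modulus is at least $\kappa(D)$.

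\smallskip
\noindent\emph{The lower value.} Let
\[
B:=\{y\colon f(y)>0,\ \kappa(I(y))>\kappa_k^-\},
\]
and let $e:=f$ on $B$ and $e:=0$ elsewhere. By Remark \ref{rem: dichotomy}(i), $e(y)=o(|y|^k)$. Take $\phi$ from Lemma \ref{lem: flat}, fix any $v\in\R^n$, and set
\[
\tilde f_t(x):=f_t(y)-\phi(x),\qquad\text{where } y=x+\phi(x)v .
\]
This system is $\mathcal C^k$, and it has the same $k$-jet because $\tilde f_t-f_t=O(\phi)$. For $x$ near $0$ we have $|y|\le2|x|$, hence $e(y)\le\phi(x)$. If moreover $\max_t\tilde f_t(x)>0$, then $f(y)>\phi(x)\ge e(y)$. It follows that $f(y)>0$ and $y\notin B$, so $\kappa(I(y))\le\kappa_k^-$. The indices that maximize $\tilde f_t(x)$ are exactly those of $I(y)$. By Lemma \ref{lem: index}(b), the new modulus is at most $\kappa_k^-$.

Suppose now that $(f_t)$ is convex and satisfies the Slater condition. Take $v$ as in Remark \ref{rem: slater}. With $W:=\mathrm{Id}+v\nabla\phi(x)^\top$,
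\[
\nabla^2\tilde f_t(x)=W^\top\nabla^2f_t(y)W+\left(\nabla f_t(y)^\top v-1\right)\nabla^2\phi(x).
\]
This matrix is positive semidefinite on some ball $|x|\le3r$. To obtain convexity on $\R^n$, take a smooth $\chi$ equal to $1$ for $|x|\le2r$ and to $0$ for $|x|\ge3r$. Replace $\tilde f_t$ by $\chi\tilde f_t+\beta(|x|^2-r^2)_+^{k+1}$. The function $(|x|^2-r^2)_+^{k+1}$ is convex and $\mathcal C^k$, and its Hessian is positive definite on $2r\le|x|\le3r$. So the new functions are convex for large $\beta$, and they are unchanged for $|x|\le r$.
\end{proof}

We now make the case $k=2$ explicit. For this we use parabolic arcs, as in the theory of second-order optimality conditions \cite{Bonnans00}. Put
\[
q_t(d,w):=a_t^\top w+d^\top Q_td .
\]
For $\emptyset\ne D\subseteq T$ and $c\in\{0,1\}$, consider the system in $(d,w)\in\R^n\times\R^n$
\begin{equation}\label{eq: parabolic}
\left\{\begin{array}{lll}
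a_t^\top d=0,& q_t(d,w)=c,& t\in D,\\
a_t^\top d\le0,& q_t(d,w)<c,& t\in T\setminus D
\end{array}\right\}.
\end{equation}
We shall use the scaling rule $q_t(\tau d,\tau^2w)=\tau^2q_t(d,w)$.

\begin{theorem}\label{thm: second}
Let $(f_t)$ be a $\mathcal C^2$ system.
\begin{enumerate}[label=(\alph*)]
\item $D\in\A_2$ if and only if \eqref{eq: parabolic} has a solution for $c=1$. Likewise, $D\in\A_2^0$ if and only if \eqref{eq: parabolic} has a solution with $d\neq0$ for $c=0$.
\item Let $(f_t)$ be convex. All convex $\mathcal C^2$ systems with the same $2$-jet have the same calmness modulus if and only if $\kappa_2^-=\kappa_2^+$. In that case the modulus is this common value.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $(d,w)$ solve \eqref{eq: parabolic}, and put $x^j:=\varepsilon_jd+\frac12\varepsilon_j^2w$ with $\varepsilon_j\downarrow0$. Then $2p_t(x^j)/\varepsilon_j^2$ tends to $q_t(d,w)$ if $t\in J(d)$, and to $-\infty$ otherwise. For $c=1$, the choice $s_j=\varepsilon_j^2/2$ gives $D\in\A_2$. For $c=0$ and $d\ne0$ we have $|x^j|^2\sim\varepsilon_j^2|d|^2$, so $D\in\A_2^0$.

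Conversely, let $(x^j,s_j)$ witness $D\in\A_2$ (with $c=1$) or $D\in\A_2^0$ (with $c=0$). Set $d^j:=x^j/\sqrt{2s_j}$ and $w^j:=x^j/s_j$. Then
\[
q_t(d^j,w^j)=p_t(x^j)/s_j\to c_t .
\]
The sequence $(d^j)$ is bounded, so we may assume $d^j\to d$. When $c=0$ we have $|d|=1/\sqrt2$. The numbers $a_t^\top w^j$ are bounded above for every $t$, and bounded for $t\in D$. Since $d^j=\sqrt{s_j/2}\,w^j$, we get $d\in C$ and $D\subseteq J(d)$. Choose $\gamma>0$ with $c_t<c-\gamma$ for all $t\notin D$. The points $w^j$ satisfy the linear system in $w$
\[
q_t(d,w)=c\quad(t\in D),\qquad q_t(d,w)\le c-\gamma\quad(t\notin D)
\]
up to errors that tend to zero. The right-hand sides for which a linear system is consistent form a polyhedral cone, which is closed. So this system has a solution $w$, and $(d,w)$ solves \eqref{eq: parabolic}.

\smallskip
(b) Theorem \ref{thm: range} gives sufficiency, and it gives necessity under the Slater condition. So assume that $\kappa_2^-<\kappa_2^+$ and $0\in\conv\{a_t,\ t\in T\}$. We show that the convex system $(p_t+|x|^4)$ has infinite modulus, while the convex system $(p_t)$ has finite modulus.

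Let $\Lambda$ be the set of $\lambda\in\R_+^T$ with $\sum_t\lambda_t=1$ and $\sum_t\lambda_ta_t=0$. Fix $\lambda\in\Lambda$ whose support $T_0$ contains the supports of all members of $\Lambda$. Let $V:=\{x\colon a_t^\top x=0,\ t\in T_0\}$. Weighting by $\lambda$ shows that
\begin{equation}\label{eq: V}
a_t^\top x\le0\ \text{ for all }t\in T_0\quad\Longrightarrow\quad x\in V.
\end{equation}
In particular $C\subseteq V$. By Farkas' lemma, for each $t\notin T_0$ some $d\in C$ has $a_t^\top d<0$. The sum of these vectors is interior to $C$ relative to $V$, so $C$ spans $V$.

Since $\sum_t\lambda_t(p_t(x)+|x|^4)\ge|x|^4$, the feasible set of $(p_t+|x|^4)$ is $\{0\}$. As $\A_2^0\neq\emptyset$, part (a) gives some $d\in C\setminus\{0\}$. The violation at $\varepsilon d$ is $O(\varepsilon^2)$ as $\varepsilon\downarrow0$, so the modulus of this system is infinite.

Next we claim that $Q_tV=\{0\}$ for $t\in T_0$. Otherwise, since $C$ spans $V$ and the $Q_t$ are positive semidefinite, some $d\in C$ has $\sum_t\lambda_td^\top Q_td>0$. As $T_0\subseteq J(d)$, this number is a lower bound for the polyhedral function $w\mapsto\max_{t\in J(d)}q_t(d,w)$. That function therefore has a minimizer $w$, with value $\beta>0$. The set $D$ of maximizing indices at $w$ satisfies $0\in\conv\{a_t,\ t\in D\}$. After adding a large multiple of $d$ to $w$, we also have $q_t(d,w)<\beta$ for $t\notin J(d)$. Then $(d/\sqrt\beta,w/\beta)$ solves \eqref{eq: parabolic} with $c=1$. This gives $\kappa_2^-=+\infty$, a contradiction, and the claim follows.

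Finally, suppose that $(p_t)$ has infinite modulus, and let $p:=\max_tp_t$. By \eqref{eq: extremal} there are $x^j\to0$ and $\mu\in\Lambda$ with $0<p(x^j)=\sum_t\mu_tp_t(x^j)$. Let $z^j$ be the orthogonal projection of $x^j$ onto $V^\perp$. By the claim,
\[
0<p(x^j)=\tfrac12\sum_{t\in T_0}\mu_t(z^j)^\top Q_tz^j=O(|z^j|^2).
\]
On the other hand, \eqref{eq: V} and compactness give $\gamma>0$ with $p(x^j)\ge\max_{t\in T_0}a_t^\top z^j\ge\gamma|z^j|$. The two estimates are incompatible, because $0\ne z^j\to0$.
\end{proof}

\begin{remark}
For $c=1$, the solutions of \eqref{eq: parabolic} with $d=0$ give the family $\mathcal D$. Each member of $\mathcal D_2^0$ comes from a solution in which $w$ is a large multiple of $d$. Hence \eqref{eq: camacho} is at most $\kappa_2^-$, and it is a lower estimate of the modulus. If $0$ is interior to $\conv\{a_t,\ t\in T\}$, then $C=\{0\}$, $\A_2=\mathcal D$ and $\A_2^0=\emptyset$, in agreement with \cite[Theorem 3.3]{Camacho26}.
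\end{remark}

We next show that $\kappa_2^-$ is almost always the exact value. Affine constraints are common and their Hessians are not generic, so we treat them separately.

\begin{definition}\label{def: nondeg}
Let $(f_t)$ be a $\mathcal C^2$ system, and let $L\subseteq T$ be such that $f_t$ is affine for $t\in L$. The system is \emph{nondegenerate} (relative to $L$) if the following holds. Whenever $(d,w)$ solves \eqref{eq: parabolic} for some $D$, with $c=0$ and $d\ne0$, every $\mu\in\R^D$ with
\begin{equation}\label{eq: mu}
\sum_{t\in D}\mu_ta_t=0,\qquad \sum_{t\in D}\mu_tQ_td\in\spann\{a_t,\ t\in J(d)\}
\end{equation}
vanishes on $D\setminus L$.
\end{definition}

\begin{theorem}\label{thm: generic}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Every nondegenerate $\mathcal C^2$ system satisfies
\begin{equation}\label{eq: exact}
\clm\F=\max\left\{\left[\dist_*\left(0,\conv\{a_t,\ t\in D\}\right)\right]^{-1}\colon \eqref{eq: parabolic}\text{ is consistent for }c=1\right\}.
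\end{equation}
\item Fix $L\subseteq T$ and arbitrary gradients $(a_t)_{t\in T}$. The families of symmetric matrices $(Q_t)_{t\notin L}$ for which nondegeneracy fails form a nowhere dense semialgebraic set of measure zero.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorems \ref{thm: range}(a) and \ref{thm: second}(a), it suffices to show that the set $E$ in \eqref{eq: extremal} is contained in a member of $\A_2$. By Remark \ref{rem: dichotomy} we may assume $E\subseteq D\in\A_2^0$. Let $(d,w)$ solve \eqref{eq: parabolic} for this $D$, with $c=0$ and $d\neq0$. Consider the linear spaces
\[
X:=\{u\colon a_t^\top u=0,\ t\in J(d)\},\qquad
Y:=\{y\in\R^D\colon\text{some }z\in\R^n\text{ has }y_t=a_t^\top z\text{ for all }t\in D\cap L\}.
\]
The map $\Psi:=(q_t)_{t\in D}$ sends $X\times\R^n$ into $Y$, and $\Psi(d,w)=0$. If $\mu\in\R^D$ is orthogonal to the range of its derivative at $(d,w)$, then $\mu$ satisfies \eqref{eq: mu}. So $\mu$ is supported in $L$, and the first equation in \eqref{eq: mu} gives $\mu\perp Y$. The derivative is therefore onto $Y$, and $\Psi\colon X\times\R^n\to Y$ is open at $(d,w)$.

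The vectors $(f_t(x^j))_{t\in D}$ lie in $Y$ and tend to $0$. Hence, for large $j$, they equal $\Psi(d^j,w^j)$ with $d^j\in X$ and $(d^j,w^j)\to(d,w)$. Fix $j$ so large that $d^j\in C$ and $q_t(d^j,w^j)<0$ for $t\notin D$. Put $s:=f(x^j)>0$. Then $(d^j/\sqrt s,w^j/s)$ solves \eqref{eq: parabolic} for the set $E$ with $c=1$. Thus $E\in\A_2$.

\smallskip
(b) We use Sard's theorem, in the spirit of \cite{Spingarn79}. Fix $(Q_t)$, with $Q_t=0$ for $t\in L$. For $D\subseteq J\subseteq T$ with $D\not\subseteq L$, consider the smooth manifold
\[
\mathcal M:=\{(d,w)\colon |d|=1,\ a_t^\top d=0\ (t\in J),\ a_t^\top w=0\ (t\in D\cap L)\}
\]
and the map $\Gamma:=(q_t)_{t\in D\setminus L}$ on $\mathcal M$. For almost every $\sigma\in\R^{T\setminus L}$, the vector $(-\sigma_t)_{t\in D\setminus L}$ is a regular value of $\Gamma$ for all pairs $(D,J)$. Take such a $\sigma$, put $\sigma_t:=0$ for $t\in L$, and let $Q_t^\sigma:=Q_t+\sigma_t\mathrm{Id}$. We check that these Hessians are nondegenerate.

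Let $D,d,w,\mu$ be as in Definition \ref{def: nondeg} for $(Q_t^\sigma)$. We may assume $D\not\subseteq L$ and, by scaling, $|d|=1$. With $J=J(d)$ we have $(d,w)\in\mathcal M$ and $\Gamma(d,w)=(-\sigma_t)_{t\in D\setminus L}$. A tangent vector $(u,z)$ to $\mathcal M$ at $(d,w)$ satisfies $u^\top d=0$, $a_t^\top u=0$ on $J$, and $a_t^\top z=0$ on $D\cap L$. Hence \eqref{eq: mu} gives
\[
\sum_{t\in D\setminus L}\mu_t\left(a_t^\top z+2u^\top Q_td\right)=\sum_{t\in D}\mu_t\left(a_t^\top z+2u^\top Q_t^\sigma d\right)=0 .
\]
The derivative of $\Gamma$ at $(d,w)$ is surjective, so $\mu$ vanishes on $D\setminus L$.

The set of degenerate families is semialgebraic, by the Tarski--Seidenberg theorem. By the above and Fubini's theorem, it has measure zero. A semialgebraic set of measure zero is nowhere dense.
\end{proof}

Linear systems are nondegenerate relative to $L=T$ and have $\A_2=\mathcal D$. So \eqref{eq: exact} contains the formula of \cite{Canovas14}.

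Degenerate systems may require higher orders. For $\delta\ge2$ put
\[
k_0:=\binom{n-1}{\lfloor (n-1)/2\rfloor}\,\delta^n .
\]
Koll\'ar \cite[Theorem 4]{Kollar99} proved a {\L}ojasiewicz inequality with exponent $k_0$ for a maximum of polynomials that is positive on a punctured neighborhood of the origin. We need a counterpart for a minimum that is positive only somewhere. The proof adapts his count of critical points on the faces of a cube.

We use two forms of B\'ezout's theorem. The first concerns a complex algebraic set defined by $i$ equations of degree at most $\delta$. The degrees of its irreducible components add up to at most $\delta^i$, and the same holds for the closure of any linear projection of it \cite{Heintz83}. The second concerns $i+l$ equations on $\mathbb C^i\times\mathbb C^l$ with bidegrees at most $(\alpha_h,\beta_h)$. The number of their isolated solutions is at most the coefficient of $A^iB^l$ in $\prod_h(\alpha_hA+\beta_hB)$ \cite{Morgan87}.

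\begin{lemma}\label{lem: growth}
Let $g_1,\dots,g_N$ be real polynomials on $\R^n$ of degree at most $\delta$ that vanish at $0$. Suppose that $g:=\min_ig_i$ is positive at points arbitrarily close to $0$. Then there is a sequence $x^j\to0$ with $g(x^j)>0$ and $|x^j|^{k_0}=O(g(x^j))$.
\end{lemma}

\begin{proof}
For $r>0$ let $\Sigma_r:=\{r\}\times[-r,r]^{n-1}$ and $M(r):=\max_{\Sigma_r}g$. After permuting the coordinates and changing their signs, there are $r_j\downarrow0$ with $M(r_j)>0$. It suffices to show that $r_j^{k_0}=O(M(r_j))$ along a subsequence. For $\pi=(u,\epsilon)\in\R^n\times\R^N$ let $g_i^\pi(x):=g_i(x)+u^\top x+\epsilon_i$, and define $M^\pi$ accordingly. Then $M^\pi(r)\to M(r)$ as $\pi\to0$.

\smallskip
\noindent\emph{Critical equations.} A \emph{type} $\alpha$ consists of a face of $\Sigma_1$, of dimension $\nu\le n-1$, and $l+1$ distinct indices in $\{1,\dots,N\}$, where $0\le l\le\nu$. On the corresponding face of $\Sigma_r$ some coordinates equal $\pm r$. Call the remaining ones $y\in\R^\nu$. Substitution turns the chosen polynomials $g_i^\pi$ into polynomials $G_0,\dots,G_l$ in $(r,y)$. Consider the equations
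\begin{equation}\label{eq: critical}
G_0=\dots=G_l=z,\qquad \nabla_yG_0+\sum_{h=1}^l\lambda_h\nabla_y(G_h-G_0)=0 .
\end{equation}
A maximizer for $M^\pi(r)$ lies in the relative interior of some face. There, zero is a convex combination of the $y$-gradients of the minimal $g_i^\pi$. By Carath\'eodory's theorem, \eqref{eq: critical} is solvable with $z=M^\pi(r)$ for some type.

\smallskip
\noindent\emph{Counting solutions.} Fix a type and let $r,y,\lambda,z,\pi$ be complex. The last $\nu$ equations express $\nu$ entries of $u$ as polynomials in $(r,y,\lambda)$. The first $l+1$ then express $l+1$ entries of $\epsilon$ as polynomials in the remaining variables. So the solution set has dimension $1+n+N$. Its projection to $(z,\pi)\in\mathbb C^{1+n+N}$ therefore has finite fibers outside the zero set of some nonzero polynomial $H_\alpha(z,\pi)$. Call a real $\pi$ \emph{good} if no $H_\alpha(\cdot,\pi)$ vanishes identically. Good parameters are dense.

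Let $\pi$ be good. For all but finitely many $z\in\mathbb C$, system \eqref{eq: critical} has finitely many solutions $((r,y),\lambda)\in\mathbb C^{\nu+1}\times\mathbb C^l$. It consists of $l+1$ equations of bidegree at most $(\delta,0)$ and $\nu$ of bidegree at most $(\delta-1,1)$. So the number of these solutions is at most
\[
\binom{\nu}{l}\delta^{l+1}(\delta-1)^{\nu-l}\le k_0 .
\]
Let $Z$ be the constructible set of pairs $(r,z)\in\mathbb C^2$ for which \eqref{eq: critical} is solvable. It meets all but finitely many lines $z=\mathrm{const}$ in at most $k_0$ points. Hence its closure consists of curves and points, and differs from $Z$ by a finite set. The degrees of the components add up to at most $\delta^{\nu+l+1}\le\delta^{2n}$. Multiply the irreducible equations of the curves, together with a factor $z-z'$ for each isolated point $(r',z')$. The result is a nonzero polynomial $R_\alpha^\pi(r,z)$ that vanishes on $Z$ and has total degree at most $\delta^{2n}$. Its degree in $r$ is the number of its zeros on a generic line $z=\mathrm{const}$, hence at most $k_0$.

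\smallskip
\noindent\emph{Passing to the limit.} Normalize the coefficient vectors to length one. Let $\pi\to0$ along good parameters such that each $R_\alpha^\pi$ converges, say to $R_\alpha\ne0$. Then $\prod_\alpha R_\alpha(r,M(r))=0$ for every $r>0$. So one factor $R$ vanishes at $(r_j,M(r_j))$ for infinitely many $j$. Since $M(r_j)>0$, we may divide $R$ by a power of $z$ and assume $R(\cdot,0)\not\equiv0$. This polynomial in $r$ has degree at most $k_0$. Along the subsequence, for some $\gamma>0$ and all large $j$,
\[
\gamma r_j^{k_0}\le|R(r_j,0)|=|R(r_j,0)-R(r_j,M(r_j))|=O(M(r_j)).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm: analytic}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If all $f_t$ are real analytic, then for all sufficiently large $k$
\begin{equation}\label{eq: analytic}
\clm\F=\max_{D\in\A_k}\left[\dist_*\left(0,\conv\{a_t,\ t\in D\}\right)\right]^{-1}.
\end{equation}
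\item If all $f_t$ are polynomials of degree at most $\delta$, then \eqref{eq: analytic} holds for every $k\ge k_0$, whatever the number of constraints.
\item Let $n\ge2$, let $\delta\ge2$ be even, and let $\R^n$ carry the Euclidean norm. There is a convex polynomial system of degree $\delta$, satisfying the Slater condition, for which \eqref{eq: analytic} fails for every $k<\delta^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The numbers $\kappa_k^-$ are nondecreasing in $k$ and at most $\clm\F$. In (a) and (b) we may therefore assume $\clm\F>0$ and take $E$ as in \eqref{eq: extremal}. It suffices to prove $\kappa_k^-\ge\kappa(E)$, for some $k$ in (a) and for $k=k_0$ in (b).

\smallskip
(a) The set $\{x\colon f(x)>0,\ I(x)=E\}$ is semianalytic and has $0$ in its closure. By the curve selection lemma \cite{Lojasiewicz65}, it contains $\xi(\tau)$ for all small $\tau>0$, for some analytic curve $\xi$ with $\xi(0)=0$. For $t\in E$, the analytic function $f_t\circ\xi$ vanishes at $0$ to some finite order $k$. Then $|\xi(\tau)|^k=O(\tau^k)=O(f(\xi(\tau)))$, and Remark \ref{rem: dichotomy}(i) applies.

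\smallskip
(b) Fix $\rho\in(0,1)$ and consider the polynomials $f_t-\rho f_s$, for $t\in E$ and $s\in T$. Their minimum is
\[
g=\min_{t\in E}f_t-\rho f\le(1-\rho)f,
\]
and it is positive along the sequence in \eqref{eq: extremal}. Lemma \ref{lem: growth} gives $y^j\to0$ with
\[
f(y^j)>0,\qquad |y^j|^{k_0}=O(f(y^j)),\qquad f_t(y^j)\ge\rho f(y^j)\quad(t\in E).
\]
By Theorem \ref{thm: range}(b), some system $(\tilde f_t)$ with the same $k_0$-jet has modulus $\kappa_{k_0}^-$. It satisfies $\tilde f_t(y^j)=f_t(y^j)+o(f(y^j))$ for every $t\in T$. Lemma \ref{lem: index}(a), applied to this system, yields $\kappa_{k_0}^-\ge\rho\,\kappa(E)$. Now let $\rho\uparrow1$.

\smallskip
(c) We use a chain of powers, as in \cite[Example 1]{Kollar99}. Let $h(x):=x_2+\sum_{i=1}^nx_i^\delta$, and let $\mathcal G$ consist of the polynomials
\[
x_{i+1}\ \text{ and }\ x_i^\delta-x_{i+1}\quad(2\le i\le n-1),\qquad x_n^\delta .
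\]
Take the constraints $f_0:=h/2$ and $f_g:=h-g$ for $g\in\mathcal G$. Each is a linear function plus a sum of even powers, hence convex. The gradient $a_0$ is half the second unit vector, and every other gradient has second coordinate $1$. So the Slater condition holds, $\kappa(D)=2$ if $0\in D$, and $\kappa(D)\le1$ otherwise.

For small $\tau>0$ let $x_2=-\tau$ and $x_{i+1}=x_i^\delta/2$ for $2\le i\le n-1$. Then $\gamma:=\min_{g\in\mathcal G}g(x)$ is positive and does not depend on $x_1$. Choose $x_1:=(\gamma+\tau-\sum_{i\ge2}x_i^\delta)^{1/\delta}$, so that $h(x)=\gamma$. These points tend to $0$ with $\tau$, and $f_0(x)>0\ge f_g(x)$ for all $g$. Hence $\clm\F=2$.

Suppose that $0\in D\in\A_k$, with witness $(x^j,s_j)$. Then $h(x^j)/s_j\to2$, so $g(x^j)\ge s_j/2$ for all $g\in\mathcal G$ and large $j$. In particular $0<x^j_{i+1}<(x_i^j)^\delta$ for $2\le i\le n-1$, and
\[
s_j/2\le(x_n^j)^\delta\le|x_2^j|^{\delta^{n-1}} .
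\]
The first inequality gives $h(x^j)=O(|x^j|^\delta)$, and so $x_2^j=O(|x^j|^\delta)$ by the definition of $h$. The second then gives $s_j=O(|x^j|^{\delta^n})$. Since $|x^j|^k=O(s_j)$, we must have $k\ge\delta^n$.
\end{proof}

\subsection{Illustrative examples}

All examples use the Euclidean norm. They rely on parallel gradients, a device that already appears in \cite[Remark 3.6]{Canovas16}.

\begin{example}[Rays are not enough]\label{ex: counter}
In $\R^2$ let
\[
f_1(x)=x_1+3x_2^2,\qquad f_2(x)=\tfrac12x_1+2x_2^2 .
\]
Here $\mathcal D=\{\{1\}\}$. The only unit vectors $d\in C$ with $J(d)\ne\emptyset$ are $(0,\pm1)$, and for them $d^\top Q_1d=6>4=d^\top Q_2d$. So $\mathcal D_2^0\subseteq\{\{1\}\}$, and \eqref{eq: camacho} equals $1$. However, $d=(0,1)$ and $w=(-6,0)$ give $q_1=0$ and $q_2=1$. Thus $\{2\}\in\A_2$. Since $\kappa(\{2\})=\kappa(T)=2$, we get
\[
\kappa_2^-=\clm\F=\kappa_2^+=2 .
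\]
This can be checked directly. The feasible set is $\{x_1\le-4x_2^2\}$. At $(-3\tau^2,\tau)$ the violation is $\tau^2/2$, while the distance to the feasible set is $\tau^2+o(\tau^2)$.

The finiteness assertion in \cite[Theorem 3.5(b)]{Camacho26} fails as well. For $f_1(x)=x_1+x_2^2$ and $f_2(x)=-x_1$, the value \eqref{eq: camacho} is again $1$. But $d=(0,1)$ and $w=(-1,0)$ show that $\{1,2\}\in\A_2$, so $\clm\F=+\infty$. Indeed, $\F(0)=\{0\}$ and $f(0,\tau)=\tau^2$.
\end{example}

\begin{example}[No formula covers all smooth convex systems]\label{ex: flat}
Let $f_1(x)=x_1$ and $f_2(x)=\frac12x_1+\psi(x_2)$. For $\psi=0$ the modulus is $1$. Now let $\psi(0)=\psi'(0)=0$ and $\psi''(\tau)=e^{-1/\tau^2}$. For $\tau\ne0$ we have $f(0,\tau)>0$ and $I(0,\tau)=\{2\}$, so the modulus is $2$. Both systems are convex and $\mathcal C^\infty$, both satisfy the Slater condition, and all their derivatives at $0$ agree. In particular, analyticity cannot be weakened to smoothness in Theorem \ref{thm: analytic}(a).
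\end{example}

\begin{example}[The cost of an exact formula]
System \eqref{eq: parabolic} is quadratic in $d$, and this difficulty belongs to the problem. Let $g_1,\dots,g_N$ be quadratic forms in $y\in\R^{n-1}$, and write $x=(y,x_n)$. Fix $\alpha\in(0,1)$ and set
\[
h:=x_n+\beta|y|^2,\qquad f_0:=\alpha h,\qquad f_i:=h-g_i(y)\quad(1\le i\le N),
\]
with $\beta>0$ so large that the system is convex. If $f(x)>0$ and $0\in I(x)$, then $g_i(y)\ge(1-\alpha)h(x)>0$ for all $i$. Conversely, suppose $g_i(y)>0$ for all $i$. The points $(\tau y,x_n)$ at which $h=\tau^2\min_ig_i(y)$ tend to $0$ as $\tau\downarrow0$, and they have $f>0$ and $I=\{0\}$. So $\clm\F=\kappa_2^-=1/\alpha$ if the inequalities $g_i>0$ have a common solution, and $\clm\F=\kappa_2^-=1$ otherwise.

Prescribing the orientation of every triple in a planar point set in general position is a system of this form. Its solvability is complete for the existential theory of the reals, by the work of Mn\"ev and Shor (see \cite{Matousek14}). It is therefore NP-hard to approximate the modulus of a convex quadratic system within any constant factor, even under the Slater condition.
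\end{example}

\section{Conclusion}\label{sec: conclusion}

The $k$-jet of a system confines its calmness modulus to $[\kappa_k^-,\kappa_k^+]$, and both ends are attained. For convex systems, second-order data determine the modulus exactly when $\kappa_2^-=\kappa_2^+$. Formula \eqref{eq: exact} gives the modulus of every nondegenerate $\mathcal C^2$ system, and formula \eqref{eq: analytic} gives that of every analytic system.

Three questions remain. When the Slater condition fails, we have not determined the least modulus among \emph{convex} systems with a given jet. For $k\ge3$ we have no description of $\A_k$ as compact as \eqref{eq: parabolic}. Finally, the necessary order $\delta^n$ and the sufficient order $k_0$ differ by a factor that depends on $n$ when $n\ge3$.

\end{document}
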